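# A Scaling Law for Online Adapter Admission with Known Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server that fine-tunes one adapter per tenant can keep only $K$ adapters resident, so it must decide online which to evict and which to keep training. We study this joint problem when learning curves are known, evicted adapters are relearned from scratch, requests come from an oblivious adversary, and the scheduler's computation is unrestricted. The cost is excess serving loss plus update cost, and the benchmark is the best schedule in hindsight. We give a randomized scheduler that is $O(\sqrt K)$-competitive for all non-increasing curves that tend to zero, for any horizon and any number of tenants. This order is already optimal for the curve $1/n$ with free updates. For power laws we determine the exact exponent. If tenants share a curve under which $n$ requests served without eviction cost $\Theta(n^{1-\alpha})$, with $0<\alpha<1$, the optimal randomized ratio is $K^{\min\{\alpha,1/2\}+o(1)}$. The optimal deterministic ratio is $\Theta(K)$. The upper bounds use a perturbed leader with a padded objective. The power-law lower bound uses a recursive locally decodable encoding to hide a slowly changing optimal schedule.

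## 1 Introduction

Low-rank adapters allow one language model to be personalized for many tenants on a single server [Hu et al., 2022, Sheng et al., 2023]. Training state fits in GPU memory for only a few tenants at a time. Each adapter improves along a learning curve, which is often close to a power law [Hestness et al., 2017].

Li et al. [2026] divide such a server into two layers. An admission layer fills $K$ slots, and a bandit layer allocates updates among them. They treat admission as exogenous and leave the joint optimization of the two layers open. We study that question in a request-driven model with known curves, where the only uncertainty is future demand.

A natural first attempt is to treat admission as paging, whose randomized competitive ratio is $\Theta(\log K)$ even with page weights [Fiat et al., 1991, Bansal et al., 2012]. However, a page has a fixed reload price. The price of evicting an adapter depends on how long the scheduler has already kept it, and it can grow without bound.

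We show that this makes the ratio polynomial in $K$, with an exponent set by the learning curve. Suppose that updates are free and that the excess loss after $n$ updates is $(n+1)^{-\alpha}$, with $0<\alpha\le1$. Then the optimal randomized ratio is
$$K^{\min\{\alpha,\,1/2\}+o(1)}.$$
Faster learning therefore makes foresight more valuable, until the exponent saturates at $\alpha=1/2$.

Within the model of Section 3, our contributions are: (1) a scheduler for admission and updates that is $O(\sqrt K)$-competitive for arbitrary tenant-specific curves; (2) a curve-dependent bound for the same scheduler, which is $O(K^\alpha)$ for power laws; (3) a lower bound with the matching exponent for every $\alpha\in(0,1)$; and (4) a lower bound of $\Omega(\sqrt K)$ at $\alpha=1$, which settles the worst case up to a constant factor.

## 2 Related Work

**Multi-tenant adapter systems.** Serving systems page trained adapters in and out of memory [Sheng et al., 2023]. Li and Li [2026] learn which adapters to cache and where to route requests. Li et al. [2026] model saturation and the resets caused by slot replacement, but their scheduler does not control replacement. In our problem the scheduler causes the resets and pays for the relearning.

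**Caching and online covering.** Deterministic paging has ratio $K$ [Sleator and Tarjan, 1985]. Our deterministic bound and our charging of resident adapters follow the spirit of Young [2002] and Koufogiannakis and Young [2013]. Our aligned blocks resemble the permits of Meyerson [2005]. Bansal et al. [2021] simulate covering constraints by repeated page requests, and we use the same device.

The closest lower bound is due to Doron-Arad and Naor [2026]. They show that randomized online set cover with $m$ sets has ratio $\widetilde\Omega(\sqrt m)$ even with unlimited computation. Our case $\alpha=1$ rests on the same phenomenon. For $\alpha<1$, repeating independent covering games does not give the right exponent, because the offline schedule then keeps discarding mature adapters. The offline solutions must overlap heavily over time while remaining unpredictable.

**Perturbation and coding methods.** Following the perturbed leader is due to Hannan [1957] and Kalai and Vempala [2005], whose stability argument underlies Lemma 5. Low-degree extensions and decoding along lines are classical [Babai et al., 1991]. Lemma 7(a) is a standard random condenser construction. Lemma 7(b) adapts the polynomial method of Guruswami et al. [2009] and Dvir and Wigderson [2011]. We prove all of these lemmas in the form we need.

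## 3 Preliminaries & Problem Formulation

### 3.1 System Abstraction: Slots and Relearning

In round $t=1,\dots,T$, a request from tenant $\sigma_t$ arrives. It is served by that tenant's resident adapter, or by a fresh adapter if there is none. An adapter of tenant $u$ that has received $k$ updates incurs excess loss $\ell_u(k)$.

The scheduler may then update this adapter once, at cost $\lambda_u\ge0$. Finally, it keeps at most $K\ge1$ of its adapters and discards the rest. The slots are initially empty.

**Assumption 1** (Converging curves)**.** *Each $\ell_u$ is non-increasing, with $\ell_u(0)>0$ and $\ell_u(k)\to0$. The scheduler learns $\ell_u$ and $\lambda_u$ when $u$ first appears. The request sequence is fixed in advance and unknown.*

Let OPT be the least total of losses and update costs in hindsight. A scheduler is $r$-competitive if its expected cost is at most $r\cdot\mathrm{OPT}+c$ on every sequence, where $c$ does not depend on the sequence.

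### 3.2 Competitive Formulation

**Plans, cuts and stays.** A *plan* $X$ is a sequence of resident sets with $X_0=\emptyset$, $X_t\subseteq X_{t-1}\cup\{\sigma_t\}$ and $|X_t|\le K$. Let $n_u(t)$ count the requests of $u$ through round $t$. The plan *cuts* $u$ at *position* $n_u(t)$ if $u\in(X_{t-1}\cup\{\sigma_t\})\setminus X_t$. Thus, when $n_u(t)\ge1$, we have $u\notin X_t$ exactly when position $n_u(t)$ has been cut by round $t$.

Cuts divide the requests of each tenant into *stays*. The least cost of a stay with $n$ requests is
$$C_u(n)=\min_{k\ge0}\Big\{\lambda_uk+\sum_{i=0}^{n-1}\ell_u(\min\{i,k\})\Big\}.\tag{1}$$
This is a minimum of non-decreasing concave sequences, so it is non-decreasing and concave. Also $C_u(0)=0<C_u(1)$ and $C_u(n)=o(n)$.

Let $\mathrm{cost}(X)$ be the sum of these costs over all stays. Then $\mathrm{OPT}=\min_X\mathrm{cost}(X)$, and subadditivity gives $\sum_uC_u(n_u(T))\le\mathrm{OPT}$.

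**Speed of learning.** Define
$$\rho_K=\sup_{u,\;n\ge1}\frac{K\,C_u(n)}{C_u(Kn)}\in[1,K].$$
This is the largest factor by which the cost per request falls when a stay becomes $K$ times longer. We say that $C$ has *exponent* $\alpha\in(0,1)$ if $C(n)=\Theta(n^{1-\alpha})$, and exponent $1$ if $C(n)=\Theta(\log(n+1))$.

## 4 Methodology

Our scheduler, Padded-FPL, combines a local update rule with an admission rule that follows a perturbed leader.

### 4.1 Update rule

After a request is served by an adapter with $k$ updates, update it exactly when $\lambda_u(k+1)$ is at most the loss accumulated in the current stay.

### 4.2 Blocks at many scales

Fix a tenant and drop its subscript. Put $a_0=1$ and $W_j=C(a_j)$. Let $a_{j+1}$ be the least power of two $a>a_j$ satisfying
$$C(a)\ge2W_j,\qquad C(a)/a\le W_j/(2a_j).\tag{2}$$
The sequence stops if there is no such $a$.

A *block* of level $j$ is an interval of positions $e=[ba_j,(b+1)a_j)$ with integer $b\ge1$. It has length $a_e=a_j$ and weight $W_e=W_j$. Any two blocks of one tenant are nested or disjoint. The blocks strictly containing $e$ are its *ancestors*.

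A block of $u$ is *live* in round $t$ if it contains $n_u(t)$. A plan *touches* a block if it cuts a position in it. Let $\Gamma(X)$ be the total weight of the blocks that $X$ touches.

### 4.3 Padded perturbed leader

Let $m=\sqrt K$. Let $g(x)=x^{-1/2}$ for $0<x<2$, and $g(x)=0$ otherwise. For a plan $X$, write $t_e$ for the round in which it first touches $e$.

The *clock* of $X$ starts at $A_X(0)=0$. Its value $A_X(t)$ is the least $A$ satisfying
$$A\ge A_X(t-1)+\sum_{e:\,t_e=t}W_e+\sum_{\substack{e\text{ a live block of }\sigma_t\\ t_e\le t}}\frac{W_e}{a_e}\tag{3}$$
and
$$\sum_{e:\,t_e\le t}g\Big(\frac{A-A_X(t_e-1)}{mW_e}\Big)\le3m.\tag{4}$$
We call the left side of (4) the *load*. On the range allowed by (3), it is non-increasing, right-continuous and eventually zero, so the least $A$ exists. Condition (4) pads the clock whenever the plan has touched too many blocks recently.

Each block receives an independent variable $\xi_e$ with density $x\exp(-x)$ on $(0,\infty)$. Put
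$$\Psi_X(t)=A_X(t)+\sum_{e:\,t_e\le t}\xi_eW_e,\qquad \Phi(t)=\min_X\Psi_X(t).$$
The minimum is over plans for the first $t$ rounds. The *leader* $X^t$ is the first minimizer in a fixed order.

**Algorithmic overview.** In each round, serve the request and apply the update rule. Draw $\xi_e$ for the newly live blocks and compute $X^t$. Then keep the adapters in
$$Y_t=(Y_{t-1}\cup\{\sigma_t\})\cap X^t_t .$$
The scheduler does not need to know $T$.

## 5 Theoretical Analysis

**Theorem 1** (Upper bounds)**.** *Under Assumption 1, Padded-FPL has expected cost at most $c\min\{\sqrt K,\rho_K\}\cdot\mathrm{OPT}$, for an absolute constant $c$. With all $\xi_e=0$, it is deterministic and $O(K)$-competitive.*

**Theorem 2** (Lower bounds)**.** *Suppose that $K+1$ tenants share a fixed curve and update cost satisfying Assumption 1, with stay cost $C$.*

*(i) If $C$ has exponent $1$, every randomized scheduler has ratio $\Omega(\sqrt K)$.*

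*(ii) If $C$ has exponent $\alpha\in(0,1)$, then for every $\varepsilon>0$ and all sufficiently large $K$, every randomized scheduler has ratio at least $K^{\min\{\alpha,1/2\}-\varepsilon}$.*

*(iii) Every deterministic scheduler has ratio at least $K+1$.*

An exponent $\alpha<1$ gives $\rho_K=O(K^\alpha)$, so the two theorems combine as follows.

**Corollary 1** (Scaling law)**.** *For more than $K$ tenants sharing a fixed stay cost of exponent $\alpha\in(0,1]$, the optimal randomized ratio is $K^{\min\{\alpha,1/2\}+o(1)}$. Over all curves satisfying Assumption 1, it is $\Theta(\sqrt K)$.*

Table 1 specializes this to $\ell(k)=(k+1)^{-\beta}$. When $\lambda>0$, the expression minimized in (1) lies between $\lambda k+n\ell(k)$ and $(\lambda+1)k+n\ell(k)$, so $C(n)=\Theta(n^{1/(1+\beta)})$. When $\lambda=0$ and $\beta>1$, the stay cost is bounded. Up to constants, that case is paging with optional admission, whose ratio is known [Fiat et al., 1991, Epstein et al., 2015].

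Table 1: Optimal randomized ratio for the common curve $(k+1)^{-\beta}$, with $\beta$ and $\lambda$ fixed.

| Update cost | Decay rate | Ratio |
|---|---|---|
| $\lambda=0$ | $0<\beta<1$ | $K^{\min\{\beta,1/2\}+o(1)}$ |
| $\lambda=0$ | $\beta=1$ | $\Theta(\sqrt K)$ |
| $\lambda=0$ | $\beta>1$ | $\Theta(\log K)$ (known) |
| $\lambda>0$ | $\beta>0$ | $K^{\min\{\beta/(1+\beta),1/2\}+o(1)}$ |

The general guarantee also covers offloading to host memory.

**Proposition 1** (Checkpoints)**.** *Suppose that adapters can be saved for free, and that a saved adapter of $u$ can be restored at cost $\kappa_u>0$ before any request of $u$ is served. Under Assumption 1, with the $\kappa_u$ known, an $O(\sqrt K)$-competitive scheduler still exists.*

**Proof outline.** Appendix A proves the upper bounds. If the leader waits a long time before touching a block, we charge that block to the time its adapter spent resident, at total cost $O(K/m)\cdot\mathrm{OPT}$. If it touches the block early, we charge it to the load, at total cost $O(m)\cdot\mathrm{OPT}$. The $\rho_K$ bound instead charges each block to a larger one, whose membership in the leader is more stable.

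Appendix B proves the lower bounds. For power laws, the online scheduler is forced to restart nearly $K$ adapters per epoch, in the sense of exponents. Over $s\le K$ epochs, the offline schedule restarts only about $\sqrt{Ks}$ distinct adapters.

## 6 Limitations

The results concern information rather than running time, since computing the leader may take exponential time. The lower bounds use very long request sequences and are asymptotic in $K$. They also assume that evicted adapters cannot be restored. For $\alpha<1$, a factor $K^{o(1)}$ remains between the bounds.

The model differs from that of Li et al. [2026]. Updates use the current request's data, curves are known, and there is no hidden drift. We report no experiments.

## 7 Conclusion

When eviction discards learning and curves are known, joint admission and update scheduling has optimal randomized ratio $\Theta(\sqrt K)$. For a common stay cost of exponent $\alpha$, the exponent of the ratio is $\min\{\alpha,1/2\}$. Separating updates from admission loses at most a factor of two, so the polynomial loss comes from admission. Unknown curves and efficient schedulers for restricted workloads remain open.

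# A Technical Proofs: Analysis of Padded-FPL

### A.1 Reduction to Blocks

**Lemma 1** (Updates)**.** *The rule of Section 4.1 pays at most $2C(n)$ on a stay of $n$ requests.*

*Proof.* The update cost never exceeds the loss, so it suffices to bound the loss by $C(n)$. Let $k\le n$ attain (1). At most $n-k$ requests are served with at least $k$ updates, and they cost at most $(n-k)\ell(k)$.

The other requests form an initial segment. Consider the last one in this segment that is not followed by an update, if there is one. The loss through that request is less than $\lambda k$. The remaining requests of the segment have distinct update counts below $k$, so they cost at most $\sum_{i<k}\ell(i)$. The three bounds sum to $C(n)$. □

Write $V_j(n)=W_j\min\{1,n/a_j\}$.

**Lemma 2** (Scales)**.** *For $n\ge1$, we have $\sum_jV_j(n)\le4C(n)$ and $C(n)\le4\max_jV_j(n)$.*

*Proof.* Each $V_j(n)$ is at most $C(n)$. By (2), the terms with $a_j\le n$ grow by factors of at least two, and the others shrink by factors of at least two. This proves the first bound.

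Let $j$ be the largest index with $a_j\le n$. If the sequence stops at $j$, sublinearity implies $C<2W_j$ everywhere, and we are done. Otherwise $p=a_{j+1}/2$ violates a condition in (2). If $C(p)<2W_j$, then $C(n)\le2C(p)<4V_j(n)$. If $C(p)/p>W_j/(2a_j)$, then
$$\frac{W_{j+1}}{a_{j+1}}\ge\frac{C(p)}{2p}>\frac{W_j}{4a_j}\ge\frac{C(n)}{4n},$$
so $C(n)\le4V_{j+1}(n)$. □

**Lemma 3** (Block cost)**.** *Every plan satisfies $\Gamma(X)\le8\,\mathrm{cost}(X)$ and $\mathrm{cost}(X)\le8\Gamma(X)+32\,\mathrm{OPT}$.*

*Proof.* Fix a tenant $u$ and a level $j$ with $\nu$ touched blocks. Let $\Sigma$ be the sum of $V_j(\text{length})$ over the stays of $u$.

Choose cuts $p_1<\dots<p_\nu$, one in each touched block. The intervals $(0,p_1],(p_1,p_3],(p_3,p_5],\dots$ are unions of stays and have length at least $a_j$. Hence $\Sigma\ge\nu W_j/2$.

Next, group the stays $(p,p']$ by the value of $\lfloor p/a_j\rfloor$. In each group, all stays but the last have total length below $a_j$, so the group contributes at most $2W_j$. Group zero contributes at most $2V_j(n_u(T))$. Every other nonempty group corresponds to a touched block. Hence $\Sigma\le2\nu W_j+2V_j(n_u(T))$.

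Sum both inequalities over levels and tenants, and apply Lemma 2. □

### A.2 Properties of the Leader

**Lemma 4** (Padding is cheap)**.** *Every plan has $A_X(T)\le3\Gamma(X)$. Hence $\mathbb E\Phi(T)\le40\,\mathrm{OPT}$.*

*Proof.* Each sum in (3) totals at most $\Gamma(X)$ over time. The padding intervals, from the right side of (3) up to $A_X(t)$, are disjoint. On them, the function
$$A\longmapsto\sum_{e\text{ touched by }X}g\Big(\frac{A-A_X(t_e-1)}{mW_e}\Big)$$
exceeds $3m$. Its integral over the real line is $2\sqrt2\,m\Gamma(X)$, so the total padding is at most $\Gamma(X)$.

Since $\mathbb E\xi_e=2$, an optimal plan $X^*$ gives $\mathbb E\Phi(T)\le5\Gamma(X^*)\le40\,\mathrm{OPT}$. □

For $s\le t$, the first $s$ rounds of $X^t$ form a candidate for $\Phi(s)$. Therefore
$$\Phi(t)-\Phi(s)\ge A_{X^t}(t)-A_{X^t}(s)\ge0.\tag{5}$$

Fix a block $e$ with first live round $s_e$. Write $W=W_e$ and $\xi=\xi_e$, and condition on all other perturbations. Let $N(t)$ be the minimum of $\Psi_X(t)$ over plans that have not touched $e$ by round $t$. Let $M(t)$ be the minimum of $\Psi_X(t)-\xi W$ over plans that have, with $M(s_e-1)=\infty$. Neither depends on $\xi$. Put
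$$\theta_t=\frac{N(t)-M(t)}{W}.$$
We use the following facts.

- **(F1)** Nothing before round $s_e$ depends on $\xi$.
- **(F2)** For $t\ge s_e$, we have $\Phi(t)=M(t)+W\min\{\theta_t,\xi\}$. Almost surely, $X^t$ touches $e$ exactly when $\xi<\theta_t$. When it does not, $X^t$ is a fixed plan independent of $\xi$.
- **(F3)** $N$ is non-decreasing. For $t\ge s_e$, we have $M(t)\ge\min\{M(t-1),N(t-1)\}$ and $M(t)\ge\Phi(s_e-1)+W$.
- **(F4)** If $Y$ touches $e$ in round $t$, then $e$ is live and $X^t$ touches $e$.

The first two follow from the definitions. Fact (F3) follows by restricting a minimizing plan to earlier rounds and using (3). For (F4), a tenant cut by $Y$ is absent from $X^t_t$, so the leader has cut the same position.

### A.3 The Square-Root Bound

Call $e$ *exposed* if $Y$ touched all its ancestors before round $s_e$. At any cut of $Y$, the highest newly touched block is exposed. Indeed, an earlier cut during its live period would already have touched it. Weights at least double from one level to the next, so
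$$\Gamma(Y)\le2\sum_{e\text{ exposed}}W_e\,\mathbf 1\{Y\text{ touches }e\}.\tag{6}$$

An exposed block is *pending* in round $t$ if it is live and $Y$ has not touched it before that round. Each tenant has at most one pending block, and any tenant with one lies in $Y_{t-1}\cup\{\sigma_t\}$. Let $D_e$ be the sum of $\Phi(t)-\Phi(t-1)$ over the rounds in which $e$ is pending.

Let $g_e(t)$ be the term of $e$ in the load of $X^t$ at $A=A_{X^t}(t)$, or zero if $X^t$ does not touch $e$. Put $G_e=\sum_{t<T}g_e(t)(\Phi(t+1)-\Phi(t))$. Then
$$\sum_eD_e\le(K+1)\Phi(T),\qquad\sum_eG_e\le3m\,\Phi(T).\tag{7}$$

Fix $e$ and condition as in Section A.2. By (F1), this determines whether $e$ is exposed. Suppose that it is, and set
$$\theta=\min\Big\{1,\max_{t:\,e\text{ live}}\theta_t\Big\}.$$
If $\theta\le0$, then almost surely $Y$ does not touch $e$. Otherwise (F2) and (F4) show that it does so with probability at most $\theta^2$.

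Let $t^*$ be the first live round with $\theta_{t^*}\ge\theta/2$. Put $Z=M(t^*)-\Phi(s_e-1)$, so that $Z\ge W$ by (F3).

**Case 1: $Z\ge m\theta^2W$.** The event $\xi>\theta/2$ has probability at least $7/8$. On it, $e$ is pending in all rounds from $s_e$ through $t^*$, and $\Phi(t^*)\ge M(t^*)$. Thus $D_e\ge Z$ on this event, and
$$\theta^2W\le2\,\mathbb ED_e/m.$$

**Case 2: $Z<m\theta^2W$.** The event $\xi<\theta/4$ has probability at least $\theta^2/42$. On it,
$$\Phi(t^*)=M(t^*)+\xi W<N(t^*)-\theta W/4.$$
Let $I$ be the interval of rounds $t\ge t^*$ with $\Phi(t)<\Phi(t^*)+\theta W/4$. For $t\in I$, we have $\Phi(t)<N(t^*)\le N(t)$, so $X^t$ touches $e$. By (5),
$$A_{X^t}(t)-A_{X^t}(t_e-1)\le\Phi(t)-\Phi(s_e-1)<Z+\theta W/2<2m\theta^2W.$$
Hence $g_e(t)\ge1/(\sqrt2\,\theta)$ throughout $I$.

If $T\in I$, then $X^T$ touches $e$. Otherwise the increments $\Phi(t+1)-\Phi(t)$ over $t\in I$ sum to at least $\theta W/4$, which gives $G_e\ge W/6$. Therefore
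$$\theta^2W\le42\,\mathbb E\big[6G_e+W\,\mathbf 1\{X^T\text{ touches }e\}\big].$$

Now remove the conditioning and sum over blocks. By (6), (7) and $\Gamma(X^T)\le\Phi(T)$,
$$\mathbb E\Gamma(Y)\le2\Big(\frac{2(K+1)}m+756m+42\Big)\mathbb E\Phi(T)=O(\sqrt K)\cdot\mathrm{OPT}.\tag{8}$$

### A.4 The Curve-Dependent Bound

A block *enters* in round $t$ if it is live and is touched by $X^t$ but not by $X^{t-1}$. Let $\mathcal M$ be the total weight of all entries, counting repetitions.

**Lemma 5** (Movement)**.** $\mathbb E\mathcal M\le2(K+1)\,\mathbb E\Phi(T)$.

*Proof.* A tenant's *frontier* in round $t$ is its highest live block not touched by $X^{t-1}$, if there is one. Only tenants in $X^{t-1}_{t-1}\cup\{\sigma_t\}$ have a frontier. If any block of a tenant enters, its frontier enters too, and the entering weight is at most twice that of the frontier.

Fix a block $e$ live in round $t$, and condition as in Section A.2. Put $\theta^+=\max\{\theta_{t-1},0\}$. By (F1) and (F2), the event $F$ that $e$ is a frontier is, up to a null set, either empty or $\{\xi>\theta^+\}$. On $F$, we have $\Phi(t-1)=N(t-1)$. Also (F3) gives $M(t)\ge N(t-1)-W\theta^+$. Thus, on $F$,
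$$\Phi(t)-\Phi(t-1)\ge W\big(\min\{\theta_t,\xi\}-\theta^+\big).$$
If $F$ is nonempty and $\theta_t>\theta^+$, it follows that
$$\mathbb E\big[\mathbf 1_F(\Phi(t)-\Phi(t-1))\big]\ge W\int_{\theta^+}^{\theta_t}\mathbb P(\xi>x)\,dx\ge W\,\mathbb P(F,\ e\text{ enters}).$$
The last step holds because the tail $(1+x)\exp(-x)$ dominates the density. In the remaining cases, the probability on the right is zero. Summing over blocks and rounds proves the lemma. □

Write $\rho=\rho_K$. By (F4), $\Gamma(Y)\le\mathcal M$, which suffices if $\rho\ge K/4$. So assume $\rho<K/4$.

Fix a tenant $u$. For each level $j$, Lemma 2 gives a level $i=i(j)$ with $V_i(Ka_j)\ge C(Ka_j)/4\ge KW_j/(4\rho)$. Hence $W_j\le4\rho W_i/K$ and $W_j/a_j\le4\rho W_i/a_i$. In particular, $i>j$. By (2), for each $i$,
$$\sum_{j:\,i(j)=i}W_j\le\frac{8\rho W_i}K,\qquad\sum_{j:\,i(j)=i}\frac{W_j}{a_j}\le\frac{8\rho W_i}{a_i}.\tag{9}$$

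Consider a level-$j$ block $f$ touched by $Y$, and let $i=i(j)$. There are three possibilities.

1. **$f$ lies in $[0,a_i)$.** There are at most $\min\{a_i,n_u(T)\}/a_j$ such blocks at level $j$. By (9) and Lemma 2, their total weight over all levels is at most $32\rho\,C(n_u(T))$.

2. **$f$ has a level-$i$ ancestor $e$ that enters while $f$ or the preceding level-$j$ block $f^-$ is live.** Charge $W_j$ to that entry. An entry is charged by at most two blocks of each level. By (9), these charges total at most $16\rho\mathcal M/K$ over all tenants.

3. **$f$ has a level-$i$ ancestor $e$ with no such entry.** The leader touches $e$ when $Y$ touches $f$. Going backward in time, the absence of entries implies that $f^-\subset e$ and that the leader touches $e$ whenever $f^-$ is live. Charge $W_j/a_j$ to each of the $a_j$ requests of $u$ in that period. By (9), round $t$ is charged at most $8\rho$ times the last sum in (3) for $X^t$. By (5), these charges total at most $8\rho\,\Phi(T)$.

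Lemmas 4 and 5 now give
$$\mathbb E\Gamma(Y)=O(\rho_K)\cdot\mathrm{OPT}.\tag{10}$$

### A.5 Completion of the Upper Bounds

*Proof of Theorem 1.* Combine (8) and (10) with Lemmas 1 and 3.

If all perturbations are zero, (F4) and (5) give $D_e\ge W_e$ for every exposed block touched by $Y$. Then (6) and (7) yield $\Gamma(Y)\le2(K+1)\Phi(T)=O(K)\cdot\mathrm{OPT}$. □

*Proof of Proposition 1.* Put $C'_u=\min\{\kappa_u,C_u\}$. Any stay of length $n$ costs at least $C'_u(n)$. If tenant $u$ receives $k$ updates in all, its $i$-th request is served with at most $\min\{i-1,k\}$ of them. Its total cost is therefore also at least $C_u(n_u(T))$.

Run the admission rule with $C'_u$. The proof of (8) applies, since $C'_u$ is concave, non-decreasing and sublinear, with $C'_u(0)=0<C'_u(1)$. Serve the $n$-th request of a stay with that stay's fresh adapter as long as $C_u(n)\le\kappa_u$. After that, restore a master copy, and save it on eviction. Apply the update rule separately to each fresh adapter and to the entire request history of the master copy.

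By Lemma 1, the fresh adapter and the restoration cost at most $3C'_u(n)$ in a stay of length $n$. The master copy costs at most $2C_u(n_u(T))$ in total. □

# B Technical Proofs: Lower Bounds

The notation in this appendix is separate from that of Appendix A.

### B.1 From Witness Games to Requests

A *witness game* has a universe $U$ of size $K+1$ and $P$ epochs of $H$ steps each. At each step, an oblivious random adversary announces a family of nonempty subsets of $U$, called *witnesses*. The player starts each epoch with an empty set. After each announcement, it must enlarge this set to contain an announced witness. Its *score* is the sum of its final set sizes over all epochs.

Each epoch $t$ has a *planted* witness $S_t$ that belongs to all of that epoch's families. For $u\in U$, split $\{1,\dots,P+1\}$ between $t$ and $t+1$ whenever $u\in S_t$. Call the resulting intervals *pieces*. The *planted cost* is the sum of $(\text{length})^{1-\alpha}$ over all pieces of all elements.

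**Lemma 6** (Transfer)**.** *Let $C$ have exponent $\alpha\in(0,1]$. Suppose that every deterministic player has expected score at least $v_{\rm on}$, and that the planted cost is always at most $v_{\rm off}$. Then every randomized scheduler has ratio $\Omega(v_{\rm on}/v_{\rm off})$, with a constant depending only on $C$.*

*Proof.* Identify $U$ with the tenants. Keep the game fixed and let $R\to\infty$. Put
$$r=\lceil(K+1)C(R)/C(1)\rceil,\qquad r'=H2^{K+1}r.$$
Since $C$ is unbounded and sublinear, $r'=o(R)$ and $C(r')=o(C(R))$.

A *warm-up* requests each tenant $R$ times consecutively, beginning with tenant 1. Place a warm-up before each epoch and after the last one. For each announcement, go through every $E\subseteq U$ that meets all the announced witnesses. For each such $E$, make $r$ passes through $U\setminus E$, requesting each of its tenants once per pass. A tenant receives at most $r'$ of these *probe* requests per epoch.

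**Online cost.** Fix the scheduler's random bits. Charge a request $C(i+1)-C(i)$ if its stay has $i$ earlier requests. The scheduler pays at least the sum of these charges.

Let $B_t$ be the growing set of tenants that have been nonresident at some time since the end of warm-up $t$. Suppose that $B_t\cap E=\emptyset$ after the passes for some $E$. Then each of those passes began with a nonresident tenant outside $E$, and so started a new stay. These passes are charged at least $rC(1)\ge(K+1)C(R)$. In this event, let the player take all of $U$ for the rest of the epoch.

Otherwise let the player hold $B_t$. This set meets every $E$ used for the announcement. Hence $U\setminus B_t$ misses some witness, which means that $B_t$ contains it. Each $u\in B_t$ begins its next warm-up run with at most $r'$ earlier requests in its stay. By concavity, that run is charged at least
$$C(r'+R)-C(r')\ge(1-o(1))C(R).$$
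Different epochs are charged on disjoint requests. The expected online cost is therefore at least $(1-o(1))v_{\rm on}C(R)$.

**Offline cost.** Keep one designated tenant out, and retain all others once requested. During the passes for $E$, designate a member of $S_t\cap E$. During a warm-up, designate tenant 2 while tenant 1 is requested, and tenant 1 afterward. No warm-up run is split, and the number of cuts is bounded independently of $R$.

Stays containing no warm-up run have length at most $r'$, so they cost $o(C(R))$ in total. A stay containing $d$ runs has length at most $3dR$ for large $R$. Moreover, $C(3dR)=O(d^{1-\alpha})C(R)$ for all $d\le P+1$ once $R$ is large.

For tenants other than 1 and 2, the runs in a stay form a union of pieces. By subadditivity, these tenants cost $O(v_{\rm off})C(R)$. Tenants 1 and 2 cost $O(P)C(R)$, and $P\le v_{\rm off}$ because each $S_t$ is nonempty.

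Finally, average over the scheduler's random bits. Since $C(R)\to\infty$, no additive constant affects the resulting ratio. □

### B.2 Spreading Lemma

The *multiplicity* of a map is the largest size of a fiber. Consider maps on a finite set $J$, indexed by seeds, and fix numbers $\Lambda$ and $\mu$. Call a pair $(\tau,\text{seed})$ *heavy* if the fiber through $\tau$ of that seed's map has more than $\Lambda\mu$ elements.

**Lemma 7** (Spreading)**.** *For every $\eta\in(0,1)$ there is $\Lambda\ge1$ with the following properties.*

*(a) For all integers $r,M\ge1$, there are maps $\pi_1,\dots,\pi_r:\{0,1\}^r\to[M]$ such that the following holds. If $\varphi:J\to\{0,1\}^r$ has multiplicity at most $\mu$ and $|J|\le\mu M$, then at most an $\eta$ fraction of pairs are heavy for the maps $\pi_\zeta\circ\varphi$.*

*(b) For $\tau\in J$, let $\varphi_\tau:\mathbb F_q\to\mathbb F_q^b$ have polynomial coordinates of degree at most $\delta$, where $b\delta\le\eta(q-1)/4$. Suppose that $\tau\mapsto\varphi_\tau(0)$ takes values in $\{0,1\}^b$ and has multiplicity at most $\mu$. Then at most an $\eta$ fraction of pairs are heavy for the maps $\tau\mapsto\varphi_\tau(s)$, indexed by $s\ne0$.*

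*Proof.* Suppose that more than an $\eta$ fraction of pairs are heavy. Let $J'$ consist of the elements that are heavy for at least an $\eta/2$ fraction of seeds. Then $|J'|\ge\eta|J|/2$. Each seed has at most $|J|/(\Lambda\mu)$ values with a heavy fiber.

(a) Put $\epsilon=2/(\eta\Lambda)$, and take $\Lambda$ large enough that $\epsilon\le\eta/4$ and $6\epsilon^{\eta/4}\le1/3$. Let $\nu=\lceil\eta|J|/(2\mu)\rceil$, so that $1\le\nu\le M$. Choose $D\subseteq\varphi(J')$ of size $\nu$.

At least $\eta r\nu/2$ pairs in $D\times[r]$ map to values with heavy fibers. For each seed and each such value, mark one of these pairs as *first* and the others as *repeats*. Each seed has at most $\epsilon\nu$ first pairs, so there are at least $\eta r\nu/4$ repeats.

Choose the maps $\pi_\zeta$ uniformly at random, and fix $D$ and a marking of this kind. Given the values of the first pairs, each repeat independently matches a first value of its seed with probability at most $\epsilon\nu/M\le\epsilon$. The probability that any such configuration exists is therefore at most
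$$\sum_{\nu\ge1}2^{r\nu}3^{r\nu}\epsilon^{\eta r\nu/4}\le\sum_{\nu\ge1}3^{-r\nu}<1.$$
So some choice of maps admits none.

(b) Take also $\Lambda>8/\eta^2$. Let $D=\{\varphi_\tau(0):\tau\in J'\}$, and let $S$ be the set of pairs $(s,y)$ for which $y$ has a heavy fiber at seed $s$. Then
$$|S|\le\frac{(q-1)|J|}{\Lambda\mu}<|D|\,\frac{\eta(q-1)}4.$$
For $v\in\{0,1\}^b$, let $\chi_v$ be the multilinear polynomial that is the indicator of $v$ on $\{0,1\}^b$. By counting coefficients, there are polynomials $Q_v$ for $v\in D$, not all zero and of degree below $\eta(q-1)/4$, such that
$$\sum_{v\in D}Q_v(s)\chi_v(y)=0\qquad\text{for all }(s,y)\in S.$$
Since $s\ne0$ on $S$, we may divide by a power of $s$ and assume that $Q_{v_0}(0)\ne0$ for some $v_0$.

Pick $\tau\in J'$ with $\varphi_\tau(0)=v_0$. The polynomial $\sum_vQ_v(s)\chi_v(\varphi_\tau(s))$ has degree below $\eta(q-1)/2$ and at least that many roots, so it is zero. But its value at $0$ is $Q_{v_0}(0)\ne0$, a contradiction. □

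### B.3 Exponent One and Deterministic Schedulers

*Proof of Theorem 2(i).* Let $k=\lfloor\sqrt{K+1}\rfloor$, and embed $[k]\times[k]$ in $U$. Take the maps of Lemma 7(a) with $r=M=k$ and $\eta=1/2$. For $c\in\{0,1\}^k$, put $S(c)=\{(x,\pi_x(c)):x\in[k]\}$.

Use $P=H=k$. Each epoch draws a fresh uniform secret in $\{0,1\}^k$ and plants its set. Step $\tau$ announces all $S(c)$ for which $c$ agrees with the first $\tau-1$ bits of the secret.

Let $c^\tau$ be the first such string whose set the player holds after step $\tau$. Let $J$ be the set of steps at which bit $\tau$ of $c^\tau$ differs from the secret. Then $\mathbb E|J|=k/2$, and the strings $c^\tau$ for $\tau\in J$ are distinct. Lemma 7(a) with $\mu=1$ shows that the player holds at least $k|J|/(2\Lambda)$ elements.

We may therefore take $v_{\rm on}=k^3/(4\Lambda)$. The planted cost is the number of pieces, which is $K+1+k^2$. Lemma 6 gives $\Omega(\sqrt K)$. □

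*Proof of Theorem 2(iii).* Always request a nonresident tenant, so that the scheduler pays at least $TC(1)$. Offline, never keep the least requested tenant and always keep the others. This costs at most $TC(1)/(K+1)+KC(T)$. Since $C(T)=o(T)$, the ratio is at least $K+1$. □

### B.4 Persistent Witnesses for Power Laws

We construct witnesses with two properties. Those of one secret change slowly across epochs, while those of different guesses have a large union within an epoch.

**Parameters.** Fix an integer $L\ge1$, put $\eta=1/(2L)$, and take $\Lambda$ from Lemma 7. Let $n\to\infty$ with $L$ fixed, and choose a prime $q=\Theta(n\log^{L+2}n)$. Define
$$\mathbb Y=\mathbb F_q^L,\qquad\mathbb G=\{0,\dots,n-1\}^L\subset\mathbb Y,\qquad h=n^L,\qquad H=h^L.$$
Thus $|\mathbb Y|=h^{1+o(1)}$. Let $b_0=\lceil\log_2H\rceil$ and $b_j=b_{j-1}\lceil\log_2q\rceil$. For large $n$,
$$2Ln\,b_L\le\eta(q-1)/4.\tag{11}$$

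Index the $P=h^{2L+1}$ epochs by $t=(t_1,\dots,t_{2L+1})\in\mathbb G^{2L+1}$, counting with $t_1$ as the least significant digit. A *level-$i$ season* is a run of $h^{i-1}$ epochs on which the coordinates of index at least $i$ are fixed.

A *key* $\omega$ assigns a string in $\{0,1\}^H$ to every season of every level $i\le L$. Write $\omega_i(t)$ for the string of the level-$i$ season containing $t$.

**Tables.** Take maps $\pi_x:\{0,1\}^H\to\{0,1\}^{b_0}$, for $x\in[H]$, from Lemma 7(a). Given $\omega$ and $x$, define
$$f_i^0(t)=\pi_x(\omega_i(t))\qquad(1\le i\le L).$$
For $j=1,\dots,L$, obtain
$$f_i^j:\mathbb G\times\mathbb Y^{2j}\times\mathbb G^{2L-2j}\to\{0,1\}^{b_j}$$
from $f_i^{j-1}$ as follows. Fix all coordinates except $2j$ and $2j+1$. Interpolate each output bit by the unique polynomial over $\mathbb F_q$ of degree below $n$ in each of the remaining $2L$ scalar variables. Evaluate these polynomials on $\mathbb Y^2$, and write the values in binary.

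By uniqueness of interpolation, $f_i^j$ does not depend on the coordinates of index below $i$. Let $f_{L+1}^j$ be constant.

**Witnesses.** For each $j\in[L]$, take maps $\pi^j_\zeta:\{0,1\}^{b_{j-1}}\to\mathbb G$, for $\zeta\in[b_{j-1}]$, from Lemma 7(a) with $M=h$. A *seed* is a tuple $z=(x,\zeta_1,s_1,\dots,\zeta_L,s_L)$ with each $s_j\in\mathbb F_q\setminus\{0\}$. The number of seeds is $w=h^{L+1+o(1)}$.

Given $\omega$, $t$ and $z$, start from $p^0=t$. At stage $j$, compute
$$d_j=\pi^j_{\zeta_j}\big(f_j^{j-1}(p^{j-1})\big),$$
and obtain $p^j$ from $p^{j-1}$ by changing two coordinates:
$$p^j_{2j}=t_{2j}+s_jd_j,\qquad p^j_{2j+1}=t_{2j+1}+s_j\,p^{j-1}_j.\tag{12}$$
The *address* after stage $j$ is $y^j=(p^j_{j+1},\dots,p^j_{2j+1})$. Define
$$S(\omega,t)=\{(z,y^L):z\text{ a seed}\}.$$
Each witness has $w$ elements and lies in a universe of size $w|\mathbb Y|^{L+1}=h^{2L+2+o(1)}$.

**Lemma 8** (Persistence)**.** *Fix $\omega$ and $0\le j\le L$. Over a level-$(2j+2)$ season, which has $h^{2j+1}$ epochs, the sets $S(\omega,t)$ have a union of size at most $w|\mathbb Y|^{j+1}$.*

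*Proof.* The later stages and the final address use only the coordinates of $p^j$ with index at least $j+1$. These consist of $y^j$ and the coordinates $t_{2j+2},\dots,t_{2L+1}$, which are fixed during the season. So $(z,y^j)$ determines $(z,y^L)$. □

**Lemma 9** (Expansion)**.** *Fix an epoch $t$ and keys $\omega^\tau$ for $\tau\in J$, where $|J|\le H$. Suppose that $\tau\mapsto\omega_i^\tau(t)$ has multiplicity at most $h^{i-1}$ for every $i\le L$. Then*
$$\Big|\bigcup_{\tau\in J}S(\omega^\tau,t)\Big|\ge\frac{w|J|}{(2\Lambda)^{2L+1}}.$$

*Proof.* Draw the seed uniformly, one component at a time. Regard $y^j$, $d_j$ and $F_i^j=f_i^j(p^j)$ as functions of $\tau$. We construct sets $J_j\subseteq J$, depending only on the seed through stage $j$, such that $\mathbb E|J_j|\ge2^{-2j-1}|J|$ and
$$(y^j,F_i^j)\text{ has multiplicity at most }\Lambda^{2j+1}h^{i-j-1}\text{ on }J_j,\qquad j<i\le L+1.\tag{13}$$

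For $j=0$, apply Lemma 7(a) to $\omega_i^\tau(t)$ for each $i\le L$, and discard every $\tau$ that is heavy for some $i$. In expectation, this removes at most a fraction $L\eta=1/2$. The case $i=L+1$ holds because $|J|\le h^L$.

Assume (13) for $j-1$. Fix $i>j$, and put $\mu=\Lambda^{2j-1}h^{i-j-1}$. Each fiber of $(y^{j-1},F_i^{j-1})$ has at most $\mu h$ elements. Within it, $F_j^{j-1}$ has multiplicity at most $\Lambda^{2j-1}\le\mu$. Apply Lemma 7(a) in every such fiber, with seed $\zeta_j$. Discarding the heavy elements for all $i>j$ removes at most half in expectation. On the remaining set, $(y^{j-1},d_j,F_i^{j-1})$ has multiplicity at most $\Lambda\mu$.

Now fix $\zeta_j$ and a fiber of $(y^{j-1},d_j)$. For $j<i\le L$, restrict the interpolating polynomials that define $f_i^j$ to the line (12), with $s_j$ as the variable. For each $\tau$, this gives $b_{j-1}$ polynomials of degree at most $2Ln$. Their value at $0$ is the Boolean vector $F_i^{j-1}$. Their value at $s_j$, written in binary, is $F_i^j$.

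By (11), Lemma 7(b) applies in each fiber. Discarding the heavy elements again removes at most half in expectation, and defines $J_j$. On $J_j$, the map $(y^{j-1},d_j,F_i^j)$ has multiplicity at most $\Lambda^2\mu$. This also holds for $i=L+1$, where $F_i^j$ is constant. Since $s_j\ne0$, equation (12) shows that $y^j$ determines $(y^{j-1},d_j)$. This proves (13).

Taking $j=L$ and $i=L+1$, each seed yields at least $|J_L|/\Lambda^{2L+1}$ distinct final addresses. Sum over the $w$ seeds. □

### B.5 Completion of the Proof of Theorem 2

*Proof of Theorem 2(ii).* Choose the largest $n$ for which the universe of Section B.4 fits in $U$. Then $K=h^{2L+2+o(1)}$.

Draw a uniform key $\omega^*$, and plant $S_t=S(\omega^*,t)$. For $i\le L$, a level-$i$ season has $h^{i-1}H$ steps. Divide it into $H$ periods of $h^{i-1}$ steps, and reveal the next bit of its string after each period. At each step of epoch $t$, announce all $S(\omega,t)$ for which every $\omega_i(t)$ agrees with the revealed bits of $\omega_i^*(t)$.

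**Online score.** Fix an epoch. Let $\omega^\tau$ be the first such key whose witness the player holds after step $\tau$. It depends only on the bits revealed before that step. Let $J$ consist of the steps at which, for every $i\le L$, the string $\omega_i^\tau(t)$ is wrong in the next bit to be revealed. Then $\mathbb E|J|=2^{-L}H$.

Suppose that $\tau<\tau'$ lie in $J$ and in different level-$i$ periods. Then $\omega_i^\tau(t)$ is wrong in a bit on which $\omega_i^{\tau'}(t)$ is right. So the hypothesis of Lemma 9 holds, and we may take
$$v_{\rm on}=Pw\,h^{L-o(1)}.$$

**Planted cost.** The first pieces of the $K+1$ elements contribute at most
$$(K+1)(P+1)^{1-\alpha}\le Pw\,h^{1+L(1-2\alpha)+o(1)}.$$
There are $Pw$ other pieces. Those of length below $h$ contribute at most $Pwh$.

Fix $0\le j\le L$. Two of these pieces that belong to the same element and have length at least $h^{2j+1}$ must follow splits in different level-$(2j+2)$ seasons. By Lemma 8, the number of pieces this long is at most
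$$\frac{P}{h^{2j+1}}\,w|\mathbb Y|^{j+1}=Pw\,h^{-j+o(1)}.$$
Those with length in $[h^{2j+1},h^{2j+3})$ therefore contribute at most $Pw\,h^{3+j(1-2\alpha)+o(1)}$. Summing over $j$, we may take
$$v_{\rm off}=Pw\,h^{3+L\max\{0,\,1-2\alpha\}+o(1)}.$$

Put $\gamma=\min\{\alpha,1/2\}$. By Lemma 6, the competitive ratio is at least
$$h^{2L\gamma-3-o(1)}=K^{\frac{2L\gamma-3}{2L+2}-o(1)}.$$
Given $\varepsilon>0$, choose $L$ so that the fraction exceeds $\gamma-\varepsilon/2$, and then take $K$ sufficiently large. □
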